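# Data-driven output synchronization under shared unmeasured disturbances: sharp thresholds and experiment length

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies output synchronization of unknown, controllable, heterogeneous linear followers whose data are corrupted by one unmeasured disturbance of known dimension $q$, and by no other noise. The disturbance has no known bound, statistics or generator. Let $\nu$ be the least number of followers affected by a disturbance direction. If $\nu\le1$, no data are informative. If $\nu\ge2$ and the model-based problem is solvable, almost every sufficiently long input gives informative data for any fixed disturbance record of rank $q$. For persistently exciting inputs, measuring the disturbance is redundant for all records of rank $q$, including state-dependent ones, if and only if $\nu\ge q+2$. In that case we give a necessary and sufficient data-based test and a design method. For sufficiently rich leaders, we determine the shortest informative experiment to within $2q-1$ samples, and exactly in two cases. We also extend the sufficiency of both thresholds to input-output data, under stronger excitation.

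## I. Introduction

Output synchronization of heterogeneous agents is well understood when their models are available [1], [2]. Building on the fundamental lemma [3] and on data informativity [4], Jiao, van Waarde, Trentelman, Camlibel and Hirche [5] characterized when a synchronizing protocol can be obtained from data alone. Their conditions use measurements of the disturbances. They left open the cases of unknown disturbances and of input-output data.

Later work relies on other information about the disturbance. In [6], the exogenous signal is recorded. In [7], a polytopic noise bound gives approximate synchronization. In [8], an energy bound and an internal model give exact synchronization when a matrix inequality is feasible. In [9], the disturbance is unmeasured but is generated by an exosystem. None of these results covers a disturbance of arbitrary size and shape. In fact, as we show, no experiment on a single follower is then informative.

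A network, however, is often disturbed by a few sources that each act on several agents, such as wind on a formation. Shared noise is known to help estimation. In [10], networks with stationary rank-reduced noise, uncorrelated with the excitation, are identified by prediction error methods, and an example shows that common noise can cancel exactly. Common factors in panel regressions are treated under statistical assumptions in [11]–[13]. Low-rank hidden interactions are exploited in [14], and row-deletion conditions on factor loadings go back to [15].

In contrast to these works, we ask exactly how much sharing, and how many samples, make a disturbance sensor unnecessary for one finite, otherwise exact, trajectory. Let $q$ be the dimension of the disturbance and $\nu$ the least number of followers affected by any of its directions. For controllable followers with solvable regulator equations, and disturbance records of rank $q$, we prove the following.

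1. Informative experiments exist if and only if $\nu\ge2$.
2. Persistency of excitation makes the sensor redundant for every disturbance, even one chosen with knowledge of the inputs, if and only if $\nu\ge q+2$. The protocol is then computed from data after a sequence of rank tests.
3. For fixed disturbances and rich leaders, the necessary experiment length is given, to within $2q-1$ samples, by a dimension inequality of Brascamp–Lieb type [16]. For followers of equal size and large $\nu$, omitting the sensor costs exactly one sample.

The proofs rest on two extensions of the fundamental lemma. The first shows that a disturbance can destroy the excitation of at most $q$ followers. The second shows that generic trajectories form a subspace design. It uses a Wronskian argument from [17], [18].

The outline is as follows. Section II fixes notation, Section III states the problem, and Section IV collects preliminary results. Section V contains the main results, Section VI gives an example, and Section VII concludes.

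## II. Notation and graph theory

### A. Notation

We write $\operatorname{row}M$ for the row space of $M$, $\operatorname{col}$ for vertical stacking, and $\sigma$ for the forward shift. Stable means Schur stable. Ranks and images of rational matrices are taken over $\mathbb R(s)$. "Almost every" refers to Lebesgue measure.

A sequence $a(0),\dots,a(\tau-1)$ is *persistently exciting of order $L$* if no nonzero row polynomial $\gamma$ of degree less than $L$ satisfies $\gamma(\sigma)a(k)=0$ for $k=0,\dots,\tau-L$.

### B. Graph theory

The followers communicate over a simple weighted directed graph with adjacency matrix $[a_{ij}]$ and degrees $d_i=\sum_ja_{ij}$. The weight $g_i\ge0$ is positive exactly when follower $i$ receives the leader's state.

## III. Problem formulation

Consider a known leader
$$x_r(k+1)=Sx_r(k),\qquad y_r(k)=Rx_r(k),\qquad x_r\in\mathbb R^r,$$
and $N$ followers
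$$
\begin{aligned}
x_i(k+1)&=\bar A_ix_i(k)+\bar B_iu_i(k)+\bar E_iw(k),\\
y_i(k)&=C_ix_i(k)+D_iu_i(k),
\end{aligned}\tag{1}
$$
with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$ and $w\in\mathbb R^q$, $q\ge1$. The matrices $C_i,D_i$ and the number $q$ are known. The matrices $\bar A_i,\bar B_i,\bar E_i$ and the signal $w$ are unknown. In particular, it is not known which sources act on which followers. Separate disturbances $w_i$, as in [5], correspond to a block diagonal matrix $\bar E=\operatorname{col}(\bar E_1,\dots,\bar E_N)$.

The following two assumptions hold throughout.

**Assumption 1.** The eigenvalues of $S$ are simple and have modulus one, and $(R,S)$ is observable. The graph has a spanning tree whose root receives the leader's state.

**Assumption 2.** Each pair $(\bar A_i,\bar B_i)$ is controllable.

The data are recorded on a common time interval and pooled offline:
$$
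\begin{aligned}
U_{i-}&=[u_i(0)\ \cdots\ u_i(\tau-1)],\\
X_{i-}&=[x_i(0)\ \cdots\ x_i(\tau-1)],\\
X_{i+}&=[x_i(1)\ \cdots\ x_i(\tau)].
\end{aligned}
$$
The disturbance record $W_-=[w(0)\ \cdots\ w(\tau-1)]$ is not available. We put
$$\mathcal W=\operatorname{row}W_-,\quad Z_i=\operatorname{col}(X_{i-},U_{i-}),\quad \ell_i=n_i+m_i,\quad \ell=\max_i\ell_i,\quad n=\sum_in_i .$$
For a set $J$ of followers, the subscript $J$ denotes stacking of signals and matrices, and summation of dimensions. The input of the whole network is $u$.

For a matrix $W$ with $\tau$ columns, define
$$\Sigma(W)=\{(A_i,B_i)_{i=1}^N \mid X_{i+}=[A_i\ B_i]Z_i+E_iW\text{ for some }E_i,\ i=1,\dots,N\}.$$
This set depends only on $\operatorname{row}W$. The set $\Sigma$ of networks that explain the data is the union of the $\Sigma(W)$ over all $W\in\mathbb R^{q\times\tau}$. Equivalently, a network belongs to $\Sigma$ if its stacked residual $\operatorname{col}_i(X_{i+}-[A_i\ B_i]Z_i)$ has rank at most $q$.

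We use the distributed protocol of [2], [5]:
$$
\begin{aligned}
v_i(k+1)&=Sv_i(k)+\frac{F}{1+d_i+g_i}\Big(\sum_ja_{ij}\big(v_j(k)-v_i(k)\big)+g_i\big(x_r(k)-v_i(k)\big)\Big),\\
u_i(k)&=K_i\big(x_i(k)-\Pi_iv_i(k)\big)+\Gamma_iv_i(k).
\end{aligned}\tag{2}
$$

**Definition 1.** The protocol (2) *achieves output synchronization* if, for $w=0$ and all initial states, $y_i-y_r$, $v_i-x_r$ and $x_i-\Pi_iv_i$ tend to zero.

Thus, as in the results of [5], the issue is the effect of the disturbance on the data. During operation, a vanishing disturbance preserves convergence and a bounded one gives bounded errors.

**Definition 2.** The data are *informative* if one protocol (2) achieves output synchronization for all networks in $\Sigma$. They are *informative with measured disturbance* if this holds with $\Sigma(W_-)$ in place of $\Sigma$.

**Definition 3.** The *sharing index* of a set $J$ of followers is
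$$\nu(J)=\min_{0\ne\eta\in\mathbb R^q}\big|\{i\in J\mid\bar E_i\eta\ne0\}\big|.$$
We write $\nu$ for the sharing index of the whole network.

So $\bar E_J$ keeps full column rank whenever fewer than $\nu(J)$ followers are deleted.

**Problem 1.** Determine for which networks informative data exist, when measuring $w$ is redundant, and how long the experiment must be. Provide a method for computing a protocol from the data.

## IV. Preliminary results

### A. Measured disturbances

Under Assumption 1, the gain $F$ can be chosen from $S$ and the graph so that $v_i-x_r\to0$ [2], [5]. We fix such a gain. When $v_i=x_r$, the error $e_i=x_i-\Pi_iv_i$ satisfies
$$
\begin{aligned}
\sigma e_i&=(A_i+B_iK_i)e_i+(A_i\Pi_i+B_i\Gamma_i-\Pi_iS)x_r,\\
y_i-y_r&=(C_i+D_iK_i)e_i+(C_i\Pi_i+D_i\Gamma_i-R)x_r .
\end{aligned}
$$
No mode of $S$ decays. Hence (2) achieves output synchronization if and only if every $A_i+B_iK_i$ is stable and
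$$A_i\Pi_i+B_i\Gamma_i=\Pi_iS,\qquad C_i\Pi_i+D_i\Gamma_i=R.\tag{3}$$

**Proposition 1** ([5, Theorem 4]). *Let $\Sigma(W)$ be nonempty. One protocol (2) achieves output synchronization for all networks in $\Sigma(W)$ if and only if, for every $i$, there are a right inverse $X_{i-}^\dagger$ of $X_{i-}$ and a matrix $M_i$ such that*
$$
\begin{gathered}
X_{i+}X_{i-}^\dagger\text{ is stable},\qquad WX_{i-}^\dagger=0,\qquad WM_i=0,\\
X_{i+}M_i=X_{i-}M_iS,\qquad (C_iX_{i-}+D_iU_{i-})M_i=R.
\end{gathered}\tag{4}
$$
*Suitable gains are*
$$K_i=U_{i-}X_{i-}^\dagger,\qquad \Pi_i=X_{i-}M_i,\qquad\Gamma_i=U_{i-}M_i.\tag{5}$$

Our existence results require the model-based problem to be solvable.

**Assumption 3.** The equations (3) are solvable for the true followers.

Under this assumption, the data are informative whenever $\Sigma$ is a singleton.

### B. Two auxiliary lemmas

The first lemma eliminates unknown inputs from a finite trajectory.

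**Lemma 2.** *Suppose that, for $k=0,\dots,\tau-1$,*
$$\xi(k+1)=A\xi(k)+B_aa(k)+B_bb(k),\qquad 0=C\xi(k)+D_aa(k)+D_bb(k),$$
*where $\xi\in\mathbb R^{n_0}$ and $a$ is persistently exciting of order $n_0+1$. Then the transfer matrices $T_a,T_b$ from $a,b$ to the output satisfy $\operatorname{im}T_a\subseteq\operatorname{im}T_b$.*

*Proof.* The equations read $M(\sigma)\operatorname{col}(\xi,b)=-\operatorname{col}(B_a,D_a)a$, where
$$M(s)=\begin{bmatrix}A-sI&B_b\\C&D_b\end{bmatrix}.$$
A row $(\alpha,\beta)$ annihilates $M$ if and only if $\alpha=\beta C(sI-A)^{-1}$ and $\beta T_b=0$. By Cramer's rule, the left kernel of $M$ is spanned by rows whose entries are zeros or signed minors of $M$. These have degree at most $n_0$.

Applying such a row to the equations gives $\gamma(\sigma)a(k)=0$ for $k=0,\dots,\tau-n_0-1$, where $\gamma=\alpha B_a+\beta D_a=\beta T_a$. Excitation gives $\gamma=0$. So the left kernel of $T_b$ is contained in that of $T_a$. ∎

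The second lemma lets us work with subnetworks whose size does not depend on $N$.

**Lemma 3.** *If $\nu\ge\rho\geq 1$, there is a set $J$ with $|J|\le\rho q$ and $\nu(J)\ge\rho$.*

*Proof.* In each of $\rho$ rounds, select at most $q$ of the remaining followers whose matrices $\bar E_i$ have the same common kernel as those of all remaining followers. Let $\eta\ne0$. If $\eta$ affects a follower that is never selected, it affects one selected in each round. Otherwise, all followers that it affects are selected. ∎

## V. Data-driven output synchronization under shared disturbances

### A. Recovering the disturbance from the data

We begin with two obstructions to informativity.

**Lemma 4.** *The data are not informative in either of the following cases.*

1. *$\operatorname{rank}\bar EW_-<q$.*
2. *For some $\eta$, the set $I=\{i\mid\bar E_i\eta\ne0\}$ is nonempty, and there are rows $c_i$ with $c_i\bar E_i\eta=1$ and $c_iX_{i-}-c_jX_{j-}\in\mathcal W$ for all $i,j\in I$.*

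*Proof.* In both cases we find networks in $\Sigma$ with $B_1=\bar B_1$ and arbitrarily large $\operatorname{tr}A_1$. No gain $K_1$ stabilizes all of them.

In the first case, add any number to the first diagonal entry of $\bar A_1$. The rank of the stacked residual increases by at most one.

In the second case, assume $1\in I$ and put $\zeta=c_1X_{1-}$. For $i\in I$, write $c_iX_{i-}=\zeta+b_iW_-$, with $b_1=0$. For $\theta\in\mathbb R$, let $W'=W_--\theta\eta\zeta$. Then
$$\bar E_iW_-=\bar E_iW'+\theta\bar E_i\eta\zeta,\qquad(1+\theta b_i\eta)\zeta=c_iX_{i-}-b_iW'.$$
For all but finitely many $\theta$, we therefore obtain a member of $\Sigma(W')$ by taking
$$A_i=\bar A_i+\frac{\theta}{1+\theta b_i\eta}\bar E_i\eta c_i\qquad(i\in I)$$
and leaving the other $A_i$ and all $B_i$ at their true values. Here $\operatorname{tr}A_1=\operatorname{tr}\bar A_1+\theta$. ∎

Next we give a certificate that involves only the data. Define
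$$\mathcal R_J=\operatorname{row}\operatorname{col}(Z_J,X_{J+}),\qquad\kappa(J)=\dim\mathcal R_J-\ell_J .$$
We call $J$ a *witness set* if $\kappa(J)=q$ and $\kappa(J\setminus\{j\})=q$ for all $j\in J$.

**Lemma 5.** *If $J$ is a witness set, then $\Sigma=\Sigma(W_-)$ and*
$$\mathcal W=\bigcap_{j\in J}\mathcal R_{J\setminus\{j\}}.\tag{6}$$

*Proof.* Let $W\in\mathbb R^{q\times\tau}$ be such that $\Sigma(W)\neq\emptyset$. Then $\mathcal R_J\subseteq\operatorname{row}Z_J+\operatorname{row}W$. Since $\kappa(J)=q$, equality holds and $\operatorname{col}(Z_J,W)$ has full row rank. In the same way, $\mathcal R_{J\setminus\{j\}}=\operatorname{row}Z_{J\setminus\{j\}}\oplus\operatorname{row}W$. The intersection in (6) is therefore $\operatorname{row}W$. This holds for every such $W$, including $W_-$. ∎

A disturbance that depends on the states or inputs can create dependencies between the data of different followers. The next lemma limits them. Call a row $\delta=(\delta_j)_{j\in J}$, with $\delta_j\in\mathbb R^{1\times\ell_j}$, a *relation on $J$* if $\delta Z_J\in\mathcal W$.

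**Lemma 6.** *Let $u_J$ be persistently exciting of order $n_J+1$, and let $w$ be arbitrary. There do not exist relations $\delta^1,\dots,\delta^{q+1}$ on $J$ and followers $j_1,\dots,j_{q+1}\in J$ with $\delta^l_{j_l}\ne0$ for all $l$ and $\delta^l_{j_k}=0$ for $k<l$.*

*Proof.* Suppose they exist. Then $\operatorname{col}_l(\delta^l)Z_J-LW_-=0$ for some matrix $L$. Regard this expression as a zero output of the followers in $J$, with inputs $a=u_J$ and $b=w$. By Lemma 2, $\operatorname{rank}T_a\le q$.

The block $(l,j)$ of $T_a$ is $\delta^l_j\operatorname{col}\big((sI-\bar A_j)^{-1}\bar B_j,I\big)$. By controllability, it vanishes only if $\delta^l_j=0$. The block columns $j_1,\dots,j_{q+1}$ thus form a triangular array with nonzero diagonal. Hence $\operatorname{rank}T_a=q+1$, a contradiction. ∎

Without a disturbance, Lemma 6 reduces to the rank statement of the fundamental lemma. It leads to the following procedure.

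**Procedure.** Start with a set $J=J_0$ of followers. While some $j\in J$ satisfies $\kappa(J\setminus\{j\})>\kappa(J)$, delete one such $j$. Return a matrix $\hat W$ whose rows form a basis of $\bigcap_{j\in J}\mathcal R_{J\setminus\{j\}}$.

We can now state the first main result.

**Theorem 7.** *Let $\nu(J_0)\ge q+2$, and let $u_{J_0}$ be persistently exciting of order $n_{J_0}+1$. For all initial states and every disturbance, the following hold.*

1. *The procedure stops after at most $q$ deletions, and $\operatorname{row}\hat W=\mathcal W$.*
2. *The data are informative if and only if $\operatorname{rank}\hat W=q$ and (4) is solvable for all $i$ with $W=\hat W$. A protocol is then given by (5).*
3. *If $\Sigma$ is restricted to explanations whose matrices $E_i$ have sharing index at least $q+2$ on $J_0$, then statement 2 holds without the condition $\operatorname{rank}\hat W=q$.*

*Proof.* 1) Let $J\subseteq J_0$ with $|J_0\setminus J|\le q+1$. Then $\bar E_J$ has full column rank, so $\mathcal R_J=\operatorname{row}Z_J+\mathcal W$. If $\mathcal K_J$ denotes the space of relations on $J$, it follows that
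$$\kappa(J)=\dim\mathcal W-\dim\mathcal K_J .$$
Hence, as long as at most $q$ followers have been deleted, $j$ can be deleted if and only if some $\delta\in\mathcal K_J$ has $\delta_j\ne0$. A sequence of $q+1$ deletions would give relations that, extended by zeros to $J_0$, contradict Lemma 6.

The procedure therefore stops after at most $q$ deletions, with $\mathcal K_J=0$. The rows of $Z_J$ are then independent modulo $\mathcal W$, and $\mathcal R_{J\setminus\{j\}}=\operatorname{row}Z_{J\setminus\{j\}}\oplus\mathcal W$ for all $j\in J$. The intersection of these spaces is $\mathcal W$.

2) If $\operatorname{rank}\hat W<q$, apply Lemma 4. Otherwise the final set $J$ is a witness set, so $\Sigma=\Sigma(\hat W)$. Proposition 1 now gives the claim.

3) Consider an admissible explanation with disturbance record $W$, and let $J$ be the final set. Each $E_{J\setminus\{j\}}$ has full column rank, so $\operatorname{row}W\subseteq\mathcal R_{J\setminus\{j\}}$. Thus $\operatorname{row}W\subseteq\mathcal W$, and the restricted set lies in $\Sigma(W_-)$. This proves sufficiency.

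Conversely, the triples $(A_i,B_i,E_i)_{i=1}^N$ that explain the data with $W_-$ form an affine space. The restriction defines a Zariski open subset of it, which contains the true network and is therefore dense. Suppose a protocol works on this subset. Then (3) holds on the whole space by continuity. The coefficients of the characteristic polynomial of $A_i+B_iK_i$ are bounded polynomials on an affine space, hence constant. So the protocol works on all of $\Sigma(W_-)$, and Proposition 1 applies. ∎

**Remark 1.** One may always take $J_0$ to be the whole network if $\nu\ge q+2$. By Lemma 3, some set of at most $q(q+2)$ followers also suffices. The proofs of statements 1 and 3 remain valid if $q$ is only an upper bound on the dimension of $w$. Finally, when $\operatorname{rank}\hat W=q$, the identity $\Sigma=\Sigma(W_-)$ does not depend on the leader, so it serves other control objectives equally well.

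### B. Sharp thresholds

To treat smaller sharing indices and short experiments, we need to know the relative position of generic trajectories.

**Lemma 8.** *Fix the initial states, the record $W_-$, and a matrix $P\in\mathbb R^{\tau\times t}$ of full column rank $t\ge\ell$. For all inputs outside a proper algebraic set, the matrices $Z_iP$ have full row rank, and their row spaces $\mathcal Z_i\subseteq\mathbb C^{1\times t}$ satisfy*
$$\sum_{i=1}^N\dim(\mathcal Y\cap\mathcal Z_i)\,\operatorname{codim}(\mathcal Y+\mathcal Z_i)\le\dim\mathcal Y\,\operatorname{codim}\mathcal Y\tag{7}$$
*for every subspace $\mathcal Y\subseteq\mathbb C^{1\times t}$.*

*Proof.* Call a tuple of subspaces of dimensions $\ell_i$ *good* if it satisfies (7) for all $\mathcal Y$. Write
$$h=\dim\mathcal Y,\qquad\varphi_i=\dim(\mathcal Y\cap\mathcal Z_i),\qquad\psi_i=\operatorname{codim}(\mathcal Y+\mathcal Z_i)=t-h-\ell_i+\varphi_i .$$

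*Step 1: goodness is Zariski open.* Fix $h$ and integers $f_i$. The tuples admitting an $h$-dimensional $\mathcal Y$ with $\varphi_i\ge f_i$ for all $i$ form a Zariski closed set, because the Grassmannian is projective. The product $\varphi_i\psi_i$ is nondecreasing in $\varphi_i$ where both factors are nonnegative. Hence the bad tuples form a finite union of such sets. Goodness is also invariant under a common change of coordinates in $\mathbb C^{1\times t}$. Since $Z_iP$ is affine in $u_i$, it suffices to find one input that gives a good tuple.

*Step 2: a good tuple.* This step is the Wronskian argument of [17], [18]. Let $\mu(a)=(1,a,\dots,a^{t-1})$ and choose distinct real numbers $a_1,\dots,a_N$. Let $\mathcal Z_i$ be spanned by $\mu(a_i),\mu'(a_i),\dots,\mu^{(\ell_i-1)}(a_i)$.

Identify a column $\pi\in\mathbb C^t$ with the polynomial $\mu(a)\pi$. The annihilator of $\mathcal Y$ is then a space of polynomials of dimension $k=t-h$. If $k=0$, (7) is trivial. Otherwise, its Wronskian is a nonzero polynomial of degree at most $k(t-k)$, as one sees from a basis with distinct degrees.

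Now choose a basis with orders of vanishing $o_1<\dots<o_k$ at $a_i$. The Wronskian vanishes at $a_i$ to order at least $\sum_j(o_j-j+1)$, and each term of this sum is nonnegative. Exactly $\psi_i$ of the orders are at least $\ell_i$. For each of these,
$$o_j-j+1\ge\ell_i-(k-\psi_i)=\varphi_i .$$
Counting the zeros of the Wronskian gives $\sum_i\varphi_i\psi_i\le k(t-k)$, which is (7).

*Step 3: a good tuple spanned by exponentials.* By divided differences, the span of $\mu$ at $\ell_i$ distinct points tends to $\mathcal Z_i$ as those points tend to $a_i$. So there are distinct real numbers $a_{i,1},\dots,a_{i,\ell_i}$ for which the spaces $\operatorname{span}_l\mu(a_{i,l})$ form a good tuple.

The entries of $c(\lambda)=(1,\lambda,\dots,\lambda^{\tau-1})P$ are linearly independent polynomials. Their Wronskian is therefore nonzero at some real $\lambda_0\ne0$. After multiplying $P$ on the right by an invertible matrix, we have $c(\lambda_0+a)=\mu(a)+O(a^t)$. Consequently,
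$$c(\lambda_0+\epsilon a)\operatorname{diag}(1,\epsilon^{-1},\dots,\epsilon^{1-t})\to\mu(a)\qquad(\epsilon\to0).$$
For small $\epsilon\neq0$, the numbers $\lambda_{i,l}=\lambda_0+\epsilon a_{i,l}$ are distinct and nonzero, and the spaces $\operatorname{span}_lc(\lambda_{i,l})$ form a good tuple.

*Step 4: realization by inputs.* First let $x_i(0)=0$ and $w=0$. State feedback and changes of state and input coordinates preserve $\operatorname{row}Z_i$. We may thus assume that follower $i$ is in Brunovský form. It then consists of $m_i$ chains of delays, some possibly of length zero, with total length $n_i$.

Distribute the $\ell_i$ numbers $\lambda_{i,l}$ over the chains, giving $b+1$ numbers to a chain of length $b$. Apply to that chain the input with generating series $1/\prod(1-\lambda z)$, where the product runs over its numbers. Its input and states have the series $z^j/\prod(1-\lambda z)$, $j=0,\dots,b$. By partial fractions, these span the same space as the series $1/(1-\lambda z)$. Hence $\operatorname{row}(Z_iP)=\operatorname{span}_lc(\lambda_{i,l})$, and the tuple is good.

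For general initial states and $W_-$, multiply these inputs by $\theta$. As $\theta\to\infty$, the matrices $Z_i/\theta$ converge to those just constructed. By openness, the tuple is good for large $\theta$. ∎

The second main result locates both thresholds, for every individual network.

**Theorem 9.** *Let Assumption 3 hold.*

1. *If $\nu\le1$, no data are informative, whatever the inputs, the disturbance and the length $\tau$.*
2. *Let $\nu\ge2$ and $\tau\ge q(2\ell+1)$. For all initial states and every fixed $W_-$ of rank $q$, almost every input gives informative data with a witness set. A protocol is then obtained from (6), (4) and (5).*
3. *We have $\nu\ge q+2$ if and only if the following holds: in every experiment with $\operatorname{rank}W_-=q$ and $u$ persistently exciting of order $n+1$, informativity is equivalent to informativity with measured disturbance.*

*Proof.* 1) If $\nu=0$, the first case of Lemma 4 applies. If $\nu=1$, the second case applies with $|I|=1$.

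2) By Lemma 3, there is a set $J$ with $|J|\le2q$ and $\nu(J)\ge2$. Let the columns of $P$ form a basis of $\ker W_-$, so that $t=\tau-q\ge\ell_J$. Apply Lemma 8 to the network, and also to the followers in $J$ regarded as one system. For almost every input, $\operatorname{col}(Z_J,W_-)$ and all $\operatorname{col}(Z_i,W_-)$ have full row rank. Since every $\bar E_{J\setminus\{j\}}$ has full column rank, $J$ is a witness set. Hence $\Sigma=\Sigma(W_-)$, and this set is a singleton.

3) (⇒) This follows from Theorem 7 and Proposition 1.

(⇐) Let $\nu\le q+1$. We construct an experiment that is informative only with measured disturbance.

If $\nu\le1$, take $(u,w)$ persistently exciting of order $n+1$. By the fundamental lemma [3], the rows of the state, input and disturbance data are jointly independent. So $\Sigma(W_-)$ is a singleton, while the data are not informative by statement 1.

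If $2\le\nu\le q+1$, choose $\eta$ that affects exactly $\nu$ followers, say $1,\dots,\nu$. Choose rows $c_i$ with $c_i\bar E_i\eta=1$. Generate the first $\nu-1\le q$ components of the disturbance by
$$w^{(l)}(k)=\epsilon\big(c_{l+1}x_{l+1}(k)-c_1x_1(k)\big),\qquad l=1,\dots,\nu-1,\tag{8}$$
and denote the remaining components by $\omega$. By Lemma 4, the data are not informative for any input when $\epsilon\ne0$.

For small $\epsilon$, the network with the feedback (8) is still controllable from $u$. Take $(u,\omega)$ persistently exciting of order $n+1$. By the fundamental lemma, the rows of the data of all states, $u$ and $\omega$ are independent. In any nontrivial combination of the signals (8), the coefficients of $c_1x_1,\dots,c_\nu x_\nu$ sum to zero and are not all zero. At least two followers therefore occur in it. It follows that $\operatorname{col}(Z_i,W_-)$ has full row rank for every $i$. Thus $\operatorname{rank}W_-=q$ and $\Sigma(W_-)$ is a singleton. ∎

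**Remark 2.** The disturbance (8) is a hidden diffusive coupling. Such a coupling defeats every network with $2\le\nu\le q+1$. Once $\nu\ge q+2$, even a nonlinear or anticipating disturbance is recovered, up to a change of basis, by the procedure.

### C. The length of the experiment

Let $\nu\ge2$. Define $t^*$ as the least integer $t\ge\ell$ such that
$$\dim H\le\sum_{i=1}^N\Big(1-\frac{\ell_i}{t}\Big)\dim(\bar E_iH)\quad\text{for all subspaces }H\subseteq\mathbb R^q.\tag{9}$$
These are the Brascamp–Lieb dimension inequalities [16] for the maps $\bar E_i$ with exponents $1-\ell_i/t$. They hold for all $t\ge t^*$.

For $H\ne0$, at least $\nu$ of the spaces $\bar E_iH$ are nonzero. After $\nu-1$ of them are deleted, the remaining maps are still jointly injective. Hence $\sum_i\dim\bar E_iH\ge\dim H+\nu-1$, which gives
$$t^*\le\ell+\Big\lceil\frac{q\ell}{\nu-1}\Big\rceil .$$

We call a length $\tau$ *sufficient* if, for all initial states and every fixed $W_-$ of rank $q$, almost every input gives informative data.

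For lower bounds, we call the leader *rich* if $\operatorname{col}(\Pi_i,\Gamma_i)$ has full row rank for every solution of (3) for the true followers. This is automatic for single-input followers with $r>n_i$. Indeed, if $Sv=\lambda v$ with $v\neq0$, then $Rv\ne0$, so $\operatorname{col}(\Pi_i,\Gamma_i)v$ is a nonzero vector in $\ker[\bar A_i-\lambda I\ \ \bar B_i]$. In controller form, it is a multiple of $(1,\lambda,\dots,\lambda^{n_i-1},\det(\lambda I-\bar A_i))^\top$. Such vectors are independent for $n_i+1$ distinct eigenvalues.

**Theorem 10.** *Let Assumption 3 hold and let $\nu\ge2$.*

1. *Every $\tau\ge t^*+2q-1$ is sufficient. If the leader is rich, no data with $\tau<t^*$ are informative.*
2. *Let every $\bar E_i$ have full column rank. Then every $\tau\ge t^*+q$ is sufficient. If the leader is rich, no shorter data are informative.*
3. *If $\nu>q(\ell+1)$, then $\tau=\ell+q+1$ is sufficient. If the leader is rich and all $\ell_i$ are equal, no shorter data are informative.*

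*Proof.* *Sufficiency in 1 and 2.* Let $t=\tau-q$, let the columns of $P$ form a basis of $\ker W_-$, and take an input as in Lemma 8. Consider an explanation $(A_i,B_i,E_i)_{i=1}^N$ with disturbance record $W$. Enlarging its row space if necessary, we may assume $\operatorname{rank}W=q$. With $\Delta_i=[A_i-\bar A_i\ \ B_i-\bar B_i]$, we have
$$\Delta_iZ_i=\bar E_iW_--E_iW.\tag{10}$$

Put $\mathcal Y=\operatorname{row}(WP)$ and $H=W_-\ker W$. Both spaces have dimension $h=\operatorname{rank}\operatorname{col}(W_-,W)-q$. Let $h_i=\dim\bar E_iH$. Restricting (10) to $\ker W$ gives $\operatorname{rank}\Delta_i\ge h_i$. Multiplying (10) by $P$ shows that the rows of $\Delta_iZ_iP$ lie in $\mathcal Y\cap\mathcal Z_i$. Since $Z_iP$ has full row rank, we obtain, in the notation of Lemma 8,
$$\varphi_i\ge\operatorname{rank}\Delta_i\ge h_i.\tag{11}$$

Suppose $h\ge1$. In case 1, put $t'=t-h+1\ge t^*$. Whenever $h_i\ge1$, we have $\psi_i\ge t'-\ell_i\geq0$. By (9),
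$$\sum_i\varphi_i\psi_i\ge\sum_ih_i(t'-\ell_i)\ge ht'>h(t-h),$$
which contradicts (7). In case 2, we have $\varphi_i=h_i=h$ and $\psi_i=t-\ell_i$. So (9) gives $\sum_i\varphi_i\psi_i\ge ht$, which again contradicts (7).

Hence $h=0$, and (11) gives $\Delta_i=0$ for all $i$. Thus $\Sigma$ is a singleton.

*Sufficiency in 3.* Let $\mathcal T$ be the semialgebraic set of pairs $(\mathcal W',u)$ in which $\mathcal W'\ne\mathcal W$ is a $q$-dimensional subspace of $\mathbb R^{1\times\tau}$ and
$$\operatorname{row}(\bar E_iW_-)\subseteq\operatorname{row}Z_i+\mathcal W'\quad\text{for all }i.$$
Fix $\mathcal W'\neq\mathcal W$ and choose a column $g$ with $\mathcal W'g=0$ and $W_-g\ne0$. For at least $\nu$ followers, $\bar E_iW_-g\ne0$, so some row $v$ of $\bar E_iW_-$ lies outside $\mathcal W'$.

For each such follower, apply Lemma 8 to it alone, with the columns of $P$ forming a basis of the annihilator of $\mathcal W'+\operatorname{span}v$. This annihilator has dimension $\ell$. Outside a proper algebraic set of inputs $u_i$, the matrix $Z_iP$ has full row rank, and hence $v\notin\operatorname{row}Z_i+\mathcal W'$.

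Since $W_-$ is fixed, these conditions involve disjoint sets of variables. The fiber of $\mathcal T$ over $\mathcal W'$ therefore has codimension at least $\nu$. The Grassmannian of the spaces $\mathcal W'$ has dimension $q(\ell+1)<\nu$. Thus the projection of $\mathcal T$ onto the inputs has measure zero. Outside it, $\Sigma=\Sigma(W_-)$, which is a singleton for almost every input by Lemma 8.

*Necessity.* Let the leader be rich and the data informative. Subtracting the equations (3) for two networks in $\Sigma$ gives $\Delta_i\operatorname{col}(\Pi_i,\Gamma_i)=0$. So $\Sigma$ is a singleton. By Lemma 4, $\operatorname{rank}W_-=q$. Every $\operatorname{col}(Z_i,W_-)$ then has full row rank, since a dependency would give a second member of $\Sigma(W_-)$. In particular, $t=\tau-q\ge\ell$.

For statement 1, suppose $\tau<t^*$. Then some $H$ satisfies
$$\sum_i(\tau-\ell_i)\dim\bar E_iH<\tau\dim H .$$
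The $q\times\tau$ matrices $\tilde W$ with columns in $H$ form a space of dimension $\tau\dim H$. The requirement $\operatorname{row}(\bar E_i\tilde W)\subseteq\operatorname{row}Z_i$ imposes at most $(\tau-\ell_i)\dim\bar E_iH$ linear conditions. So there is $\tilde W\ne0$ with $\bar E_i\tilde W=\Delta_iZ_i$ for all $i$. Since $\bar E$ is injective, some $\Delta_i$ is nonzero. The matrices $[\bar A_i\ \bar B_i]+\Delta_i$ explain the data with the record $W_--\tilde W$, a contradiction.

For statements 2 and 3, we claim that $\sum_i(t-\ell_i)\ge t$. The spaces $\operatorname{row}Z_i\oplus\mathcal W$ have codimensions $t-\ell_i$. If the claim fails, their intersection has dimension greater than $q$. It then contains a $q$-dimensional space $\mathcal W'\ne\mathcal W$ so close to $\mathcal W$ that
$$\operatorname{row}Z_i\oplus\mathcal W'=\operatorname{row}Z_i\oplus\mathcal W\quad\text{for all }i.$$
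This gives an explanation whose residual rows lie in $\mathcal W'$. It differs from the true one, whose residual rows span $\mathcal W$. This contradiction proves the claim. In case 2 the claim says $t\ge t^*$, and in case 3 it gives $t\ge\ell+1$. ∎

**Remark 3.** With a measured disturbance of rank $q$ and a rich leader, the same rank argument and Lemma 8 show that the shortest length is $\ell+q$. In the situation of statement 3, omitting the sensor therefore costs exactly one sample.

**Remark 4.** At the lengths in statement 2, one has $\mathcal W=\bigcap_i\mathcal R_{\{i\}}$ for almost every input, because (7) with $\dim\mathcal Y=1$ gives $\bigcap_i\mathcal Z_i=0$. At the lengths in statements 1 and 3, the network is the unique solution of the rank constraint defining $\Sigma$. We do not claim an efficient algorithm in those two cases.

### D. Input-output data

Now suppose that only $u_i(k)$ and $y_i(k)$, $k=0,\dots,\tau-1$, are recorded. The output matrices are unknown as well, and $w$ may also enter $y_i$ directly. An *explanation* consists of $N$ such systems, of orders at most $n_i$, that reproduce the data with some common $q$-dimensional disturbance.

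Let $\bar T_i^u$ and $\bar T_i^w$ be the true transfer matrices from $u_i$ and $w$ to $y_i$. Define $\nu_{\rm io}$ as in Definition 3, with $\bar T_i^w$ in place of $\bar E_i$ and $\eta\in\mathbb R(s)^q$.

**Theorem 11.** *Suppose that one of the following holds.*

1. *$\nu_{\rm io}\ge2$, and $(u,w)$ is persistently exciting of order $2n+1$.*
2. *$\nu_{\rm io}\ge q+2$, and $u$ and each pair $(u_i,w)$ are persistently exciting of order $2n+1$.*

*Then every explanation has $T_i^u=\bar T_i^u$ for all $i$. If, in addition, Assumption 3 holds and the true followers are observable, then one output feedback protocol gives $y_i-y_r\to0$, for $w=0$, for all explanations with stabilizable and detectable followers.*

*Proof.* Let an explanation have disturbance $w'$. Put $\Delta_i=\bar T_i^u-T_i^u$ and $\Delta=\operatorname{diag}(\Delta_i)$, and let $I=\{i\mid\Delta_i\ne0\}$. The difference of the two networks has order at most $2n$ and zero output. Its transfer matrices from $u,w,w'$ are $\Delta$ and the stacked matrices $\bar T^w$ and $-T^w$.

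Let $I'\subseteq I$ with $|I'|<\nu_{\rm io}$. The block rows of $\bar T^w$ outside $I'$ have rank $q$, and the block columns of $\Delta$ in $I'$ vanish on these rows. Hence
$$\operatorname{rank}[\Delta\ \ \bar T^w]\ge|I'|+q.\tag{12}$$

In case 1, Lemma 2 with $a=(u,w)$ bounds this rank by $q$. So $I$ is empty.

In case 2, Lemma 2 with $a=u$ gives $\operatorname{im}\Delta\subseteq\operatorname{im}[\bar T^w\ \ T^w]$. The rank in (12) is then at most $2q$. Since $q+1<\nu_{\rm io}$, this forces $|I|\le q$. Suppose $i\in I$, and let $J$ be the complement of $I$. Keep only the followers in $J\cup\{i\}$, and apply Lemma 2 with $a=(u_i,w)$ and $b=(u_J,w')$. Since $\Delta_j=0$ on $J$, we have $\operatorname{rank}T_b\le q$. However,
$$T_a=\begin{bmatrix}\Delta_i&\bar T_i^w\\0&\bar T_J^w\end{bmatrix}$$
has rank at least $q+1$. This contradiction shows that $I$ is empty.

Finally, a minimal realization of $\bar T_i^u$ is similar to the true follower. Design (2) for this realization, and replace $x_i$ by the state of a stable Luenberger observer. For every stabilizable and detectable realization of $\bar T_i^u$, the local loop is internally stable and has the same transfer matrix from $v_i$ to $y_i$. Since $v_i-x_r\to0$, we obtain $y_i-y_r\to0$. ∎

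## VI. Illustrative example

Take the leader of [5], with $S=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $R=[1\ \ 0]$. Consider three scalar followers with $y_i=x_i$, one disturbance source, and the following data.

| $i$ | $u_i(0),\dots,u_i(3)$ | $x_i(0),\dots,x_i(4)$ |
|---|---|---|
| 1 | $1,0,0,0$ | $0,4,7,16,33$ |
| 2 | $0,1,0,0$ | $0,6,-7,11,-9$ |
| 3 | $0,0,1,0$ | $0,-3,-2,-2,-3$ |

The spaces $\mathcal R_{\{i\}}$ are hyperplanes with the independent normals
$$(0,5,4,-3),\qquad(-29,0,33,21),\qquad(5,6,0,-9).$$
Since $\kappa(\{i\})=1=q$, every consistent disturbance record lies in all three hyperplanes. Their intersection is spanned by $\hat W=[3\ \ {-1}\ \ 2\ \ 1]$.

The only consistent pairs $(A_i,B_i)$ are therefore $(2,1)$, $(-1,1)$ and $(1,2)$, with $E_i=1,2,-1$, respectively. A synchronizing protocol is given by $\Pi_i=[1\ \ 0]$ and
$$K_1=-2,\quad K_2=1,\quad K_3=-\tfrac12,\qquad\Gamma_1=[-2\ \ 1],\quad\Gamma_2=[1\ \ 1],\quad\Gamma_3=[-\tfrac12\ \ \tfrac12].$$

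Here $t^*=3$ and the leader is rich, so $\tau=4$ is optimal by Theorem 10. Any two of the followers would need $\tau=5$, and one follower alone could never produce informative data. With only followers 1 and 2 present, the disturbance $w=x_2/2-x_1$ defeats every experiment. With all three, $\nu=q+2$ and Theorem 7 applies.

## VII. Conclusions and future work

We have shown that controllable followers with otherwise exact data can replace a disturbance sensor by pooling their measurements. The threshold for the existence of informative data is $\nu=2$. The threshold for the sensor to be redundant against all full-rank disturbances, under persistent excitation, is $\nu=q+2$. From the second threshold onward, we obtained an exact data-based test and a design method. For rich leaders, we determined the required experiment length to within $2q-1$ samples.

Two questions remain. The first is whether the lengths in Theorem 10 can always be attained by an efficient algorithm. The second concerns additional bounded private noise, with records $V_i$. If $\bar E_i=L\bar E_J$ and $\mathcal R_JP=0$, then
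$$X_{i+}P=[\bar A_i\ \bar B_i]Z_iP+(V_i-LV_J)P .$$
The shared disturbance cancels, so bounded-noise methods such as [19] apply to the projected data once a bound on $L$ is known. An exact informativity test for this mixed model is open.
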